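# A CONVERGENT STOCHASTIC TRUST REGION METHOD FOR GENERALLY-DISTRIBUTED RESPONSE SURFACES WITH POLYLOGARITHMIC DEPENDENCE ON CONDITIONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Simulation optimization seeks good parameters for a system whose performance is observed with noise. The STRONG-X method of Chang and Wan drives the gradient to zero with probability one under noise of bounded variance. Later methods add rates, but these rates deteriorate polynomially when the parameters are badly scaled. This paper reduces that dependence to a polylogarithmic one.

Let the objective be bounded below and possibly nonconvex, with a gradient that is 1-Lipschitz on a level set in the norm of an *unknown* matrix $A$. Let replications be independent, with a known bound on a noise moment of order $q\in(1,2]$. Given a crude bound $K$ on $A$, $A^{-1}$, the initial gap $D$ and $1/\tau$, our method finds a point with $\|\nabla g\|_{A^{-1}}\le\tau$ with probability $1-\delta$, for $\tau^2\le D$. Its cost is polylogarithmic in $K$. With $p$ parameters and variance $\sigma^2$, the leading term is $p^3\sigma^2D\tau^{-6}/\delta$ up to logarithms. With restarts, the gradient tends to zero with probability one even if $K$ and $\sigma$ are guessed wrongly. For $p\ge2$, no procedure has a cost that is polylogarithmic in both $K$ and $1/\delta$.

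## 1 INTRODUCTION

Many design problems ask for the setting that is best on average. A service manager, for instance, may choose capacities, prices and routing fractions to minimize an expected cost that only a simulation model can estimate. Such a problem has the form

$$\text{minimize } g(x)=E(G(x,\omega)),\qquad x\in\mathbb R^p, \tag{1}$$

where $G(x,\omega)$ is the output of one replication. The parameters usually have unrelated units, and the response can be far more sensitive to some combinations of them than to others. Dependence on scaling is a recognized weakness of response surface methodology (Kleijnen, den Hertog, and Angün 2004).

STRONG (Chang, Hong, and Wan 2013) joins response surface methodology to a trust region. Chang and Wan (2009) developed the variant STRONG-X for non-normal noise of bounded variance. Their main result, Theorem 3, states that $\|\nabla g(x^k)\|\to0$ with probability one (w.p.1) if infinitely many iterations succeed.

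Convergence theorems for related methods were proved by Chen, Menickelly, and Scheinberg (2018) and by Shashaani, Hashemi, and Pasupathy (2018). Blanchet et al. (2019) bounded the expected number of iterations. Rinaldi, Vicente, and Zeffiro (2024) and Liu and Roberts (2026) studied weaker tail conditions and robust estimators. Ha, Shashaani, and Pasupathy (2024) reach $\|\nabla g\|\le\epsilon$ with about $\epsilon^{-6}$ independent replications. Common random numbers can lower this exponent under further assumptions; see also Dzahini, Shashaani, and Cartis (2026). For independent noise and a Lipschitz gradient, the best bound we know in general dimension has order $p^2\epsilon^{-6}$ (Akhavan et al. 2024).

These results measure the gradient in a norm fixed in advance. Suppose instead that the Hessian satisfies $-A\preceq H(x)\preceq A$ for a positive definite $A$, and write $\|v\|_A=(v^TAv)^{1/2}$. The natural measure of stationarity is then $\|\nabla g(x)\|_{A^{-1}}$. It is unchanged by a linear change of parameters, and half its square is the reduction guaranteed by the step $-A^{-1}\nabla g(x)$.

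To make this measure at most $\tau$ through a Euclidean bound, one needs $\epsilon=\tau\lambda_{\min}(A)^{1/2}$. The tolerance enters such bounds through $\epsilon/\lambda_{\max}(A)^{1/2}$. The guaranteed cost is therefore proportional to $\kappa^3\tau^{-6}$, where $\kappa$ is the condition number of $A$. Rescaling by $A^{1/2}$ would remove this factor, but $A$ is unknown.

Learning a metric from function values is the idea behind covariance matrix adaptation (Hansen and Ostermeier 2001) and natural evolution strategies (Wierstra et al. 2014). Guarantees for learned metrics exist for quadratic or convex objectives (Stich, Müller, and Gärtner 2016; Glasmachers and Krause 2022; Lattimore and György 2023; Yu et al. 2023). Kunstner et al. (2023) learn a diagonal metric from exact gradients of a strongly convex function. We know of no earlier guarantee in the unknown norm, with polylogarithmic dependence on conditioning, for general nonconvex objectives, even with exact function values.

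This paper gives such a guarantee for a new procedure, STRONG-E (the "E" stands for ellipsoid). It yields the conclusion of Chang and Wan's theorem under weaker conditions on the surface and on the noise moments. It keeps the exponent $\tau^{-6}$ for finite variance, and it replaces $\kappa^3$ by a power of $\log K$, where $K$ is a supplied bound on the scales of the problem. The leading term pays for this with one extra factor of $p$ and a factor $1/\delta$ for failure probability $\delta$. We prove that some power of $1/\delta$ is unavoidable when $p\ge2$.

Section 2 gives the assumptions and the algorithm and compares it with STRONG-X. Section 3 contains the theorems and their proofs. Section 4 applies them to test problems, and Section 5 closes with open questions.

## 2 The STRONG-E Algorithm

### 2.1 Problem Definition

Write $G(x,\omega)=g(x)+\varepsilon_x$. Let $g$ be continuously differentiable with $g^*=\inf g>-\infty$. Given the initial point $x^0$, fix $D>0$ with $g(x^0)-g^*\le D$, and put

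$$\Omega=\{x: g(x)-g^*<4D\},\qquad \nu(x)=\max\Big\{1,\frac{g(x)-g^*}{4D}\Big\}.$$

**Assumption 1.** There is a symmetric positive definite matrix $A$ such that

$$\|\nabla g(x)-\nabla g(y)\|_{A^{-1}}\le\|x-y\|_A \tag{2}$$

whenever the segment from $x$ to $y$ lies in $\Omega$. Any such $A$ is called a *curvature bound*.

**Assumption 2.** Given the past, the replications requested at $x$ are independent draws from a law that may depend on $x$. They satisfy $E(\varepsilon_x)=0$ and $(E|\varepsilon_x|^q)^{1/q}\le\sigma\nu(x)$, where $q\in(1,2]$ and $\sigma\ge0$.

For twice continuously differentiable $g$, Assumption 1 says that $-A\preceq H(x)\preceq A$ on $\Omega$. The condition $\|H(x)\|\le\beta_1$ of Chang and Wan gives the curvature bound $\beta_1I$, but a much smaller one may exist. Assumption 2 includes bounded variance. It also permits infinite variance, and noise that grows in proportion to $g-g^*$. We write $q'=q/(q-1)\ge2$.

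### 2.2 STRONG-E

The inputs are $x^0$, $q$, a noise level $\sigma$, a failure probability $\delta\in(0,1/2]$, a number $K\ge2$ and a tolerance $\tau\ge1/K$. The algorithm is not given $A$, $D$ or $g^*$. It uses the following notation.

- $\Lambda=\lceil C_0\log(pK/\delta)\rceil$, where $C_0$ is a sufficiently large absolute constant.
- $\rho=\tau/(p\Lambda^2)$: size of the trust region.
- $\eta=p\Lambda\rho^2=\tau^2/(p\Lambda^3)$: unit of reduction.
- $\xi=\eta/(p\Lambda^2)$: tolerance for the metamodel.
- $\theta=1/(p\Lambda^4)$: weight in the shape update.
- $R=2^J$: the power of two in $[p\Lambda^3,2p\Lambda^3)$.
- $x$, $B$: current center point and shape matrix.
- $d(y)=g(y)-g(x)$: true difference from the center.
- $\operatorname{clip}(t)=\max\{-2R\eta,\min\{t,12\eta\}\}$.

Design points have the form $Y=x+rB^{-1/2}Z$, with $Z$ standard normal in $\mathbb R^p$. An *outer* point has $r=\rho$. A *mixed* point has $r=\rho e^{-\Lambda U}$, with $U$ uniform on $[0,1]$. All draws of $Z$ and $U$ are independent.

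To *compare $y$ at accuracy $a$*, take $2\Lambda+1$ fresh batches of $1+\lfloor(64\sigma/a)^{q'}\rfloor$ replications at $y$, and find the median of the batch means. Do the same at $x$. The difference of the two medians is the estimate $\hat d(y)$.

> **Start.** Set $x=x^0$ and $B=I/K$.
>
> **Stage I (move).** For $j=0,\dots,J$ in turn, draw $N_j=\lceil8^j\Lambda^2/\delta\rceil$ outer points and $N_j$ mixed points. Compare each at accuracy $2^{j-1}\eta$. As soon as some $Y$ has $\hat d(Y)\le-2^j\eta$, set $x=Y$ and begin a new iteration.
>
> **Stage II (reshape).** If Stage I made no move, draw $N=p^3\Lambda^7$ mixed points $Y_i=x+r_iB^{-1/2}Z_i$. Compare each at accuracy $\xi/3$, and compute
> $$\hat S=\frac1N\sum_{i=1}^N(Z_iZ_i^T-I)\operatorname{clip}(\hat d(Y_i)),\qquad M=\frac\theta\xi(\hat S-4\xi I).$$
> If $\operatorname{tr}\hat S\ge\eta/\Lambda$, begin a new iteration with $B$ replaced by
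> $$B^+=(1-\theta)B^{1/2}(I+M)B^{1/2}+\theta I/K.$$
>
> **Exit.** Otherwise draw $2\Lambda$ outer points and compare each at accuracy $\eta$. Return the first with $\hat d(Y)\le13\eta$.

Figure 1: STRONG-E Algorithm

As a safeguard, the algorithm returns $x$ if no exit point qualifies, if $B^+$ is not positive definite, or after $\lfloor e^{\Lambda/4}\rfloor$ iterations. Every run is therefore finite.

### 2.3 Comparison of STRONG-X and STRONG-E

Both methods try an inexpensive move first and turn to a second-order metamodel when moves fail. In STRONG-E, $\hat S$ estimates the second-order coefficients of the clipped response in the coded variables $Z$. STRONG-X changes the size of its trust region. STRONG-E changes the shape, and it replaces the ratio test by a test of sufficient reduction. Its analysis needs no gradient bound, integrable envelope, locally exact quadratic model or hypothesis on the number of successful iterations.

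The method maintains $B\preceq A$, so its trust region is never too short in any direction. The region may be far too long, and $g$ may be nowhere near quadratic on it. Two observations deal with this. First, if most outer points are clearly worse than the center, the metamodel yields a matrix that has a larger determinant and still lies below $A$. Second, if many outer points are about as good as the center and almost none are clearly better, a random one of the good points is nearly stationary in the unknown norm.

Several ingredients are borrowed. The statistic $(ZZ^T-I)f$ appears in natural evolution strategies and in Lattimore and György (2023). Increasing a log determinant through convex combinations is the mechanism of the $D$-optimal design algorithm of Wynn (1970) and of the rounding algorithm of Khachiyan (1996). Beginning with an optimistic metric and cutting it back is related to Kunstner et al. (2023). For the median of means with $q<2$, see Bubeck, Cesa-Bianchi, and Lugosi (2013).

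## 3 Theoretic Performance

**Definition 1.** The inputs are *admissible* for a curvature bound $A$ if Assumption 2 holds with the given $\sigma$ and $q$, and

$$K^{-1}I\preceq A\preceq KI,\qquad \tau^2\le D\le K.$$

Define

$$\Psi(\tau)=\frac{pD}{\tau^2}\Big[p^2+\Big(\frac{p\sigma}{\tau^2}\Big)^{q'}\Big]+p^4\Big[1+\Big(\frac{p^2\sigma}{\tau^2}\Big)^{q'}\Big].$$

For finite variance ($q=2$), this is $p^3\sigma^2D\tau^{-6}+p^8\sigma^2\tau^{-4}+p^3D\tau^{-2}+p^4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $A$ be any curvature bound for which the inputs are admissible. With probability at least $1-\delta$, STRONG-E uses at most $\Lambda^{c}\,\Psi(\tau)/\delta$ replications and returns a point $\hat x$ with*

$$\|\nabla g(\hat x)\|_{A^{-1}}\le\tau .$$

*The exponent $c$ depends only on $q$.*

To obtain a sequence of solutions, let $x^k$ be the point returned by a fresh run from $x^0$ with inputs $\tau_k=2^{-k}\tau$, $K_k=2^kK$, $\sigma_k=k\sigma$ and $\delta_k=\delta/(2k^2)$, for $k\ge1$.

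**Theorem 2.** *Let Assumption 1 hold, and let Assumption 2 hold for the given $q$ and some noise level. For any inputs with $\sigma>0$, admissible or not,*

$$\lim_{k\to\infty}\|\nabla g(x^k)\|=0\quad\text{w.p.1}.$$

*If the inputs are admissible for $A$, then with probability at least $1-\delta$ the following holds for all $k$ simultaneously: $\|\nabla g(x^k)\|_{A^{-1}}\le\tau_k$, and the first $k$ runs use at most $(k\Lambda)^{c'}\Psi(\tau_k)/\delta$ replications. The exponent $c'$ depends only on $q$.*

**Theorem 3.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $p\ge2$, let the noise be standard normal, and take any randomized procedure that uses at most $n\ge1$ replications. There is a smooth $g$ with $|g|\le1$ that satisfies (2) on all of $\mathbb R^p$ for a matrix with $I\preceq A\preceq C_1n^4I$, and for which the returned point satisfies*

$$P\big(\|\nabla g(\hat x)\|_{A^{-1}}>c_1\big)\ge c_1n^{-3}.$$

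Theorem 1 shows that scaling affects the cost only through $\Lambda$, since $\Psi$ does not involve $A$. The case $\sigma=0$ covers exact function values. Theorem 2 is the strengthened form of Chang and Wan's convergence theorem. Theorem 3 shows that, already for $\sigma=1$, $D=2$ and a small fixed $\tau$, a guarantee like Theorem 1 requires at least of order $\min\{\delta^{-1/3},K^{1/4}\}$ replications.

### 3.1 Supporting Lemmas

Throughout Sections 3.1 and 3.2, unless stated otherwise, the inputs are admissible for a fixed $A$. The letter $C$ denotes absolute constants that do not depend on $C_0$. We have $\Lambda\ge C_0$ and $pK/\delta\le e^{\Lambda/C_0}$. By taking $C_0$ large, we may therefore assume that $\Lambda$ exceeds any required absolute constant. We may also assume that each of the finitely many polynomials in $p,K,1/\delta,\Lambda$ that occur below is less than $e^{\Lambda/4}$.

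Note that $\eta\le D/\Lambda^3$. Every accuracy used by the algorithm satisfies $a\le R\eta/2\le\tau^2\le D$.

**Lemma 1.** *In a comparison at accuracy $a$, the median at $y$ is within $a\nu(y)/2$ of $g(y)$, except with conditional probability at most $e^{-\Lambda}$. Suppose both medians are accurate in this sense and $g(x)\le g(x^0)$. Then $|\hat d(y)-d(y)|\le a$ if $y\in\Omega$, and $\min\{\hat d(y),d(y)\}\ge2D$ otherwise.*

*Proof.* For independent centered variables and $1\le q\le2$, von Bahr and Esseen (1965) show that $E|\sum X_i|^q\le2\sum E|X_i|^q$. By Markov's inequality, a batch mean errs by more than $a\nu(y)/2$ with probability at most $2\cdot32^{-q}\le1/16$. The median does so with probability at most $2^{2\Lambda+1}16^{-\Lambda-1}\le e^{-\Lambda}$.

On $\Omega$ we have $\nu=1$, which gives the first case. If $y\notin\Omega$, its median is at least $g^*+\frac78(g(y)-g^*)\ge g^*+3.5D$, while the median at $x$ is at most $g^*+1.5D$. Also $d(y)\ge3D$. ∎

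**Lemma 2.**

*(a) If $y\in\Omega$, then $\|\nabla g(y)\|_{A^{-1}}^2\le2(g(y)-g^*)$.*

*(b) If $g(y)-g^*\le2D$, then $\{y+w:\|w\|_A\le\sqrt D/2\}\subset\Omega$.*

*(c) If $\ell<g^*+4D$, then $g_\ell=\min\{g,\ell\}$ satisfies $g_\ell(y+w)+g_\ell(y-w)-2g_\ell(y)\le\|w\|_A^2$ for all $y,w\in\mathbb R^p$.*

*Proof.* Along a segment starting at $y\in\Omega$, up to and including its first point outside $\Omega$, integration of (2) gives

$$g(y+w)\le g(y)+\nabla g(y)^Tw+\tfrac12\|w\|_A^2. \tag{3}$$

For $w=-tA^{-1}\nabla g(y)$ with $0\le t\le1$, the right side is at most $g(y)$. So this segment stays in $\Omega$, and $t=1$ gives (a). In case (b), part (a) bounds the right side by $g^*+2D+D+D/8$, so again the segment stays in $\Omega$.

For (c), consider $t\mapsto g_\ell(y+tw)-t^2\|w\|_A^2/2$. Near a $t$ with $y+tw\in\Omega$, it is the minimum of two concave functions, by (2). Near any other $t$, $g_\ell$ is constant. The function is thus locally concave, and hence concave on $\mathbb R$. Compare its values at $-1,0,1$. ∎

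**Definition 2.** A state $(x,B)$ is *valid* if $g(x)\le g(x^0)$ and $\theta I/K\preceq B\preceq A$. It is *screened* if, for both outer and mixed points $Y$,

$$P\big(d(Y)<-2^{j+1}\eta\big)\le 8^{-j}\delta/\Lambda,\qquad j=0,\dots,J. \tag{4}$$

In Lemmas 3–6 the state is fixed, valid and screened. Put $f=\operatorname{clip}(d)$ and $\tilde A=B^{-1/2}AB^{-1/2}\succeq I$. Then $|f|\le 2R\eta$. Split the negative part $f_-$ over the ranges $(2^{j+1}\eta,2^{j+2}\eta]$ and use (4). For both kinds of points, this gives

$$E|f(Y)|^{5/2}\le(12\eta)^{5/2}+\sum_{j\ge0}(2^{j+2}\eta)^{5/2}8^{-j}\le C\eta^{5/2},\qquad Ef_-(Y)\le3\eta. \tag{5}$$

For a mixed point $Y$, define $S=E[(ZZ^T-I)f(Y)]$.

**Lemma 3.**

*(a) $S\preceq\xi(\tilde A+I)$.*

*(b) The Frobenius norm satisfies $\|S\|_F\le C\eta$.*

*(c) If $\operatorname{tr}S\le2\eta/\Lambda$, then an outer point satisfies $P(d(Y)\ge12\eta)\le1/2$.*

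*Proof.* (a) Call $y$ *deep* if $d(y)<-2R\eta$. If neither $y+w$ nor $y-w$ is deep, the lower clipping is inactive at those two points, and at $y$ it can only increase the value. Lemma 2(c) with $\ell=g(x)+12\eta$, together with $|f|\le2R\eta$, therefore gives

$$f(y+w)+f(y-w)-2f(y)\le\|w\|_A^2+8R\eta\,\mathbf 1\{y+w\text{ or }y-w\text{ is deep}\}. \tag{6}$$

Fix a unit vector $v$. Put $\zeta=v^TZ$, $t=R^{-1/2}$ and $w=trB^{-1/2}v$. Replacing $Y$ by $Y\pm w$ shifts $Z$ by $\pm tv$, so the likelihood ratio is $e^{\pm t\zeta-t^2/2}$. By (4), $Y$ is deep with probability at most $R^{-3}$. Separating the event $\pm\zeta>1/t$, we obtain

$$P(Y\pm w\text{ is deep})\le eR^{-3}+P(\zeta>1/t-t)\le eR^{-3}+e^{-R/8}\le4R^{-3}.$$

Also $E r^2\le\rho^2/(2\Lambda)\le\xi$. The expectation of the right side of (6) at $y=Y$ is thus at most $t^2\xi\,v^T\tilde Av+64\eta R^{-2}$.

The Hermite expansion $e^{t\zeta-t^2/2}=\sum_kt^k\mathrm{He}_k(\zeta)/k!$ gives

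$$e^{t\zeta-t^2/2}+e^{-t\zeta-t^2/2}-2=t^2(\zeta^2-1)+\mathcal R,\qquad E\mathcal R^2=4\sum_{k\ge2}\frac{t^{4k}}{(2k)!}\le t^8.$$

By Cauchy–Schwarz and (5), the expectation of the left side of (6) is at least $t^2v^TSv-C\eta t^4$. Dividing by $t^2=1/R$ yields

$$v^TSv\le\xi\,v^T\tilde Av+C\eta/R.$$

Finally, $C\eta/R\le C\xi/\Lambda\le\xi$.

(b) If $Q$ is symmetric with $\|Q\|_F=1$, then $Z^TQZ$ has variance 2. Hence $\operatorname{tr}(QS)\le(2Ef(Y)^2)^{1/2}\le C\eta$.

(c) Let $\mu(r)=Ef(x+rB^{-1/2}Z)$. Differentiating the normal density gives

$$r\mu'(r)=E\big[(\|Z\|^2-p)f(x+rB^{-1/2}Z)\big].$$

Averaging over the mixed radius, we get $\Lambda\operatorname{tr}S=\mu(\rho)-\mu(\rho e^{-\Lambda})$.

For every $w$ we have $f(x+w)\le2\sqrt D\|w\|_A$. For $\|w\|_A\le\sqrt D/2$ this follows from Lemma 2(a,b) and (3). Otherwise it follows from $f\le12\eta\le D$. Validity gives $\operatorname{tr}\tilde A\le pK^2/\theta=p^2K^2\Lambda^4$. Using $D\le K$ and $\tau\ge1/K$,

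$$\mu(\rho e^{-\Lambda})\le2\sqrt D\,\rho e^{-\Lambda}(\operatorname{tr}\tilde A)^{1/2}\le2K^{3/2}\tau e^{-\Lambda}\le\eta.$$

So $\mu(\rho)\le3\eta$. By (5), an outer point has $Ef_+(Y)\le6\eta$. Markov's inequality gives the claim. ∎

**Lemma 4.** *With probability at least $1-e^{-\Lambda}$, the Stage II design satisfies, in operator norm,*

$$\Big\|\frac1N\sum_i(Z_iZ_i^T-I)f(Y_i)-S\Big\|\le\xi,\qquad \frac1N\sum_iZ_iZ_i^T\preceq2I. \tag{7}$$

*If (7) holds and all medians are accurate, then $\|\hat S-S\|\le2\xi$.*

*Proof.* We use two standard facts.

- Bernstein's inequality (Boucheron, Lugosi, and Massart 2013, Section 2.8): if $E|X|^k\le k!Vb^{k-2}/2$ for all $k\ge2$, then the mean of $N$ independent copies deviates from $EX$ by more than $s$ with probability at most $2\exp(-Ns^2/(2V+2bs))$.
- There is a set of at most $9^p$ unit vectors $v$ such that $\|Q\|\le2\max_v|v^TQv|$ for every symmetric $Q$ (Vershynin 2018, Chapter 4).

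Let $X=(\zeta^2-1)f(Y)$ with $\zeta=v^TZ$. By Hölder's inequality and (5),

$$E|X|^k\le(2R\eta)^{k-2}\big(E|f|^{5/2}\big)^{4/5}\big(E|\zeta^2-1|^{5k}\big)^{1/5}\le(2R\eta)^{k-2}\eta^2(Ck)^k.$$

We may thus take $V=C\eta^2$ and $b=CR\eta$. With $s=\xi/2$ we have $bs\le C\Lambda\eta^2$. The first bound in (7) therefore fails with probability at most

$$2\cdot9^p\exp\big(-N/(Cp^2\Lambda^5)\big)=2\cdot9^p\exp(-p\Lambda^2/C).$$

The same argument with $X=\zeta^2-1$ and $s=1/2$ shows that the second fails with probability at most $2\cdot9^pe^{-N/C}$. The sum is at most $e^{-\Lambda}$.

With accurate medians, Lemma 1 gives $|\operatorname{clip}(\hat d(Y_i))-f(Y_i)|\le\xi/3$. Outside $\Omega$, both terms equal $12\eta$. These errors change the matrix average by at most $(\xi/3)\|N^{-1}\sum_iZ_iZ_i^T+I\|\le\xi$. ∎

**Lemma 5.** *Suppose $\|\hat S-S\|\le2\xi$. If $\operatorname{tr}\hat S\ge\eta/\Lambda$, then $(x,B^+)$ is valid and*

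$$\log\det B^+\ge\log\det B+1/(4\Lambda^3).$$

*Otherwise $\operatorname{tr}S\le2\eta/\Lambda$.*

*Proof.* The last claim follows from $2p\xi=2\eta/\Lambda^2$. Now suppose $\operatorname{tr}\hat S\ge\eta/\Lambda$. Lemma 3(a) gives $\hat S-3\xi I\preceq\xi\tilde A$. Since $I\preceq\tilde A$,

$$I+M=(1-\theta)I+\frac\theta\xi(\hat S-3\xi I)\preceq\tilde A.$$

Together with $I/K\preceq A$, this shows $B^+\preceq A$.

We have $\theta/\xi=1/(\eta\Lambda^2)$. Lemma 3(b) and the trace condition give

$$\|M\|_F\le\frac{C\eta+6\xi\sqrt p}{\eta\Lambda^2}\le\frac C{\Lambda^2}\le\frac12,\qquad \operatorname{tr}M\ge\frac{\eta/\Lambda-4p\xi}{\eta\Lambda^2}\ge\frac1{2\Lambda^3}.$$

In particular $I+M\succ0$, so $B^+\succeq\theta I/K$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,

$$\log\det B^+-\log\det B\ge p\log(1-\theta)+\operatorname{tr}M-\|M\|_F^2\ge\frac1{2\Lambda^3}-\frac C{\Lambda^4}\ge\frac1{4\Lambda^3}.\qquad∎$$

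**Lemma 6.** *An outer point satisfies*

$$P\big(d(Y)\le14\eta,\ \|\nabla g(Y)\|_{A^{-1}}>\tau\big)\le3\delta/\Lambda+2e^{-\Lambda/2}.$$

*Proof.* Because $B^{-1}\succeq A^{-1}$, we can write $Y=X+\rho A^{-1/2}W$. Here $X$ is normal with mean $x$ and covariance $\rho^2(B^{-1}-A^{-1})$, and $W$ is standard normal and independent of $X$. Put $\gamma(y)=A^{-1/2}\nabla g(y)$ and $u=\gamma(X)/\|\gamma(X)\|$. If $\gamma(X)=0$, let $u$ be a fixed unit vector.

Let $\mathcal E$ be the event in the lemma, intersected with $\{\rho\|W\|\le\tau/4\}$ and $\{u^TW\ge-\sqrt\Lambda\}$. Since $\tau/\rho=p\Lambda^2$, each added condition fails with probability at most $e^{-\Lambda/2}$.

Set $s=\rho/\sqrt\Lambda\le\tau/2$ and $Y'=Y-sA^{-1/2}u$. On $\mathcal E$ we have $g(Y)-g^*\le2D$. By Lemma 2(b), the segments from $Y$ to $X$ and from $Y$ to $Y'$ lie in $\Omega$. By (2), $\|\gamma(X)-\gamma(Y)\|\le\tau/4$, so

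$$u^T\gamma(Y)\ge\|\gamma(X)\|-\tau/4>\tau/2.$$

Then (3) gives

$$d(Y')\le14\eta-\frac{s\tau}2+\frac{s^2}2\le14\eta-\frac{s\tau}4=14\eta-\frac{\sqrt\Lambda}4\eta<-2\eta.$$

Given $X$, the passage from $Y$ to $Y'$ is the fixed translation $W\mapsto W-u/\sqrt\Lambda$. On $\mathcal E$, the standard normal density $\varphi$ satisfies

$$\frac{\varphi(W)}{\varphi(W-u/\sqrt\Lambda)}=\exp\Big(-\frac{u^TW}{\sqrt\Lambda}+\frac1{2\Lambda}\Big)\le3.$$

A change of variables gives $P(\mathcal E\mid X)\le3P(d(Y)<-2\eta\mid X)$. Take expectations and apply (4) with $j=0$. ∎

### 3.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* We may suppose that all design points for Stages I and II are drawn at the start of each iteration. Say that a *fault* occurs in any of the following cases.

1. A median is inaccurate in the sense of Lemma 1.
2. The state violates (4) for some level $j$ and kind of point, but for the first such pair none of the $N_j$ points has $d(Y)<-2^{j+1}\eta$.
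3. The state is valid and screened, but (7) fails.

Each median, and each of cases 2 and 3 in a given iteration, causes a fault with conditional probability at most $e^{-\Lambda}$. This follows from Lemma 1, the choice of $N_j$, and Lemma 4. There are at most $e^{\Lambda/4}$ iterations, each with at most $e^{\Lambda/4}$ comparisons. So a fault occurs with probability at most $4e^{-\Lambda/2}$.

*Progress.* Consider a run without faults. The initial state is valid. By Lemma 1, a move at level $j$ reduces $g$ by at least $2^{j-1}\eta$, and so preserves validity. Any point tested at level $j$ with $d(Y)<-2^{j+1}\eta$ would be accepted. Hence Stage II is reached only in screened states, and Lemmas 4 and 5 show that reshaping preserves validity too.

If the moves occur at levels $j_1,j_2,\dots$, then

$$\sum_l2^{j_l}\le2D/\eta. \tag{8}$$

The quantity $\log\det B$ starts at $-p\log K$ and never exceeds $p\log K$. By Lemma 5, there are at most $8p\Lambda^3\log K\le p\Lambda^4$ reshapings. Since $2D/\eta\le2pK^3\Lambda^3$, the run reaches the Exit step before the iteration limit.

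*The returned point.* Condition on the history up to the Exit step, with no fault so far. The state is valid and screened, and $\operatorname{tr}S\le2\eta/\Lambda$. By Lemma 3(c), each fresh exit point has $d(Y)\ge12\eta$ with probability at most $1/2$.

With accurate medians, every point with $d(Y)<12\eta$ qualifies, and every qualifying point has $d(Y)\le14\eta$. So, barring a fault, the conclusion can fail only in one of two ways.

- All $2\Lambda$ points have $d\ge12\eta$. This has probability at most $4^{-\Lambda}$.
- For some $i$, the first $i-1$ points have $d\ge12\eta$ and the $i$th lies in the event of Lemma 6. Summing a geometric series bounds this probability by $2(3\delta/\Lambda+2e^{-\Lambda/2})$.

Including faults, the total failure probability is at most $6\delta/\Lambda+9e^{-\Lambda/2}\le\delta$.

*Cost.* A comparison at accuracy $a$ uses at most $C\Lambda(1+(64\sigma/a)^{q'})$ replications. Since $q'\ge2$, levels $0,\dots,j$ of Stage I use at most

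$$\frac{C\Lambda^3}\delta\sum_{i\le j}8^i\Big[1+\Big(\frac{128\sigma}{2^i\eta}\Big)^{q'}\Big]\le\frac{C\Lambda^3}\delta\,2^j\Big[R^2+\Big(\frac{128\sigma}\eta\Big)^{q'}\Big]. \tag{9}$$

By (8), the iterations that end in a move cost at most

$$\frac{C\Lambda^3}{\delta}\,\frac D\eta\Big[R^2+\Big(\frac{128\sigma}\eta\Big)^{q'}\Big]$$

in total. There are at most $p\Lambda^4+1$ other iterations. Each costs at most (9) with $2^j=R$, plus $Cp^3\Lambda^8(1+(192\sigma/\xi)^{q'})$ for Stage II and Exit.

Now substitute $1/\eta=p\Lambda^3/\tau^2$, $1/\xi=p^2\Lambda^5/\tau^2$ and $R\le2p\Lambda^3$. The two groups of iterations give the two terms of $\Psi(\tau)/\delta$, each multiplied by a power of $\Lambda$ that depends only on $q$. ∎

*Proof of Theorem 2.* Every run is finite. Fix any curvature bound $A$. For all large $k$, the inputs of run $k$ are admissible for $A$. Since $\sum\delta_k<\infty$, Theorem 1 and the Borel–Cantelli lemma show that w.p.1, $\|\nabla g(x^k)\|_{A^{-1}}\le\tau_k$ for all large $k$. This gives the limit.

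If the original inputs are admissible, so are those of every run. Since $\sum\delta_k\le\delta$, the conclusions of Theorem 1 hold for all runs with probability at least $1-\delta$. The value of $\Lambda$ in run $k$ is at most $5k\Lambda$. The first $k$ runs therefore use at most $k\cdot(5k\Lambda)^c\cdot2k^2\cdot k^{q'}\Psi(\tau_k)/\delta$ replications. ∎

### 3.3 Proof of Theorem 3

We hide thin sloping stripes in a flat surface. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Put $a=1/(16n)$ and $w=a/(12n)$. Let $s,\phi_1,\phi_2$ be independent and uniform on $[0,1]$, and define

$$g(x)=\sin\big(2\pi(x_1+\phi_1)\big)\sum_{l\in\mathbb Z}\psi\Big(\frac{x_2-sx_1+\phi_2-l}{w}\Big).$$

The summands have disjoint supports, so $|g|\le1$. We have $g(x)=h(Tx)$, where $Tx=(x_1,(x_2-sx_1)/w,x_3,\dots,x_p)$ and the Hessian of $h$ is bounded in norm by an absolute constant $L\ge4$. Thus $A=LT^TT$ satisfies (2) everywhere, and

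$$\|\nabla g(x)\|_{A^{-1}}=\|\nabla h(Tx)\|/\sqrt L.$$

Since $\|T\|\le2/w$ and $\|T^{-1}\|\le2$, we have $I\preceq A\preceq C_1n^4I$.

We may assume that the procedure uses exactly $n$ replications. Run it on the zero surface, independently of $(s,\phi_1,\phi_2)$. Let $y^1,\dots,y^n$ be its design points, $O_1,\dots,O_n$ its observations, and $\hat x$ its answer. Fix this history. Modulo 1, the phases $\hat x_1+\phi_1$ and $\hat x_2-s\hat x_1+\phi_2$ are uniform, independent of each other, and independent of $s$. With probability $2aw$, they lie within $a$ and $w/2$ of an integer, respectively. In that case $\|\nabla g(\hat x)\|_{A^{-1}}>\pi/\sqrt L$.

Fix such phases and consider a design point $y^i$, with $b=|y^i_1-\hat x_1|$.

- If $b\le a$, then $|g(y^i)|\le4\pi a\le1/n$.
- If $b>a$, then as $s$ varies, the stripe phase at $y^i$ moves uniformly over an interval of length $b$. So $g(y^i)\ne0$ with probability at most $2w(b+2)/b\le6w/a=1/(2n)$.

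Let $\mathcal F$ be the event that $\|\nabla g(\hat x)\|_{A^{-1}}>\pi/\sqrt L$ and $|g(y^i)|\le1/n$ for all $i$. By a union bound, $\mathcal F$ has probability at least $aw$ for every fixed history.

On the zero surface, $\sum_i|O_i|\le2n$ with probability at least $1/2$, by Markov's inequality. When this and $\mathcal F$ both hold, the likelihood ratio of the history under $g$ against the zero surface satisfies

$$\exp\Big(\sum_i\big[g(y^i)O_i-g(y^i)^2/2\big]\Big)\ge e^{-3}.$$

Hence, when the procedure is run on $g$, the probability that $\|\nabla g(\hat x)\|_{A^{-1}}>\pi/\sqrt L$ is at least $e^{-3}aw/2$ on average over $(s,\phi_1,\phi_2)$. Some choice of these three numbers attains at least the average. Since $aw=1/(3072n^3)$, the theorem follows. ∎

## 4 Evaluation on Test Problems

This section is analytical, and no numerical experiments are reported. Chang and Wan's tests include the extended Rosenbrock function and the quadratic $\sum_ix_i^2$. Their noise is uniform, with a half-width that is constant, $0.1g(x)$ or $g(x)$. On $\mathbb R^p$, both functions have unbounded gradients and the last two settings have unbounded variance, so these problems lie outside the hypotheses of the original theorem.

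Both functions are polynomials with bounded level sets and $g^*=0$, so Assumption 1 holds. Assumption 2 holds in every setting, with $q=2$ and, for the proportional settings, $\sigma=4D$. Theorems 1 and 2 ther efore apply. We make no claim for their third example, the Beale function, which has unbounded level sets.

The guarantee survives an unknown linear distortion. For example, let $g(x)=\|Tx\|^2$ with $T$ invertible. Then $A=2T^TT$ is a curvature bound, and $\|\nabla g(x)\|_{A^{-1}}^2=2g(x)$. Theorem 1 gives $g(\hat x)\le\tau^2/2$, with the conditioning of $T$ entering only through logarithms.

Inactive directions can be treated in the same way, using the random embedding of Wang et al. (2016).

**Corollary 1.** *Let $g(x)=h(Tx)$, where $T$ is an unknown $m\times p$ matrix of known rank $m$. Suppose that $h$ has curvature bound $\beta I$ on $\{h-\inf h<4D\}$ and that $K^{-1}I\preceq\beta TT^T\preceq KI$. Suppose also that Assumption 2 holds and $K^{-2}\le\tau^2\le D\le K$. Let $Q$ be a $p\times m$ matrix of independent standard normal entries.*

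*Run STRONG-E from $z=0$ on $z\mapsto g(x^0+Qz)$, with $K$ replaced by $4m^3K/\delta^2$. With probability at least $1-2\delta$, the resulting point $\hat x=x^0+Q\hat z$ satisfies $\|\nabla h(T\hat x)\|\le\sqrt\beta\,\tau$, and the cost obeys Theorem 1 with $m$ in place of $p$.*

*Proof.* We have $TQ=(TT^T)^{1/2}\Gamma$, where $\Gamma$ is an $m\times m$ standard normal matrix. By Markov's inequality, $\|\Gamma\|_F^2\le2m^2/\delta$ except with probability at most $\delta/2$.

The distance from a column of $\Gamma$ to the span of the others is the absolute value of a standard normal variable. So all $m$ distances exceed $\delta/(2m)$, except with probability at most $\delta/2$. Their reciprocals are the row norms of $\Gamma^{-1}$, which gives $\|\Gamma^{-1}\|_F^2\le4m^3/\delta^2$.

On these events $TQ$ is invertible, so the reduced problem has the same infimum. It has the curvature bound $\beta(TQ)^T(TQ)$, for which the new inputs are admissible. Apply Theorem 1. ∎

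## 5 Concluding Remarks

STRONG-E obtains the almost sure gradient convergence of STRONG-X from a curvature bound on one level set and a noise moment of any order in $(1,2]$. With admissible inputs, it also has a finite-sample guarantee in the unknown natural norm of the problem, at a cost that is polylogarithmic in the scale bound $K$.

The gain is theoretical and concerns badly conditioned surfaces. The constants and logarithmic powers are large, and early iterations simulate far from $x^0$. When $A$ is known or well conditioned, the existing $p^2$ bound is smaller than ours. Three questions remain open: whether $p^3$ can be reduced to $p^2$ for unknown $A$, what the exact power of $1/\delta$ is between $1/3$ and $1$, and whether a similar result holds for a metric that varies with $x$.
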